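# The critical likelihood power in misspecified sparse generalized linear models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a correctly specified sparse generalized linear model, spike-and-slab posteriors attain the same contraction rate for all the standard links and all fractional powers of the likelihood. We ask what remains of this when the link or the dispersion is wrong. For designs with Gaussian irrelevant covariates, the answer is governed by a finite-dimensional mixed model. Small powers give the usual rates around the best-fitting coefficient vector. Large powers make the posterior select order $n/\log p$ irrelevant covariates, which imitate a random effect, and the posterior is then inconsistent. Under scaling conditions on the prior, we find the exact critical power and the limiting model size. The probit link is exceptional. Its usual posterior contracts whatever the true regression function, under every polynomial penalty on the dimension, and no other regular log-concave link has this property. For logistic regression, no fixed power and penalty protect against all monotone alternatives to the link.

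*Some key words*: Fractional posterior; Link function; Misspecification; Overdispersion; Phase transition; Probit regression.

## 1. INTRODUCTION

Jeong and Ghosal (2021) showed that spike-and-slab posteriors in generalized linear models select $O(s_0)$ variables and contract at the $\ell_2$-rate $\{(s_0\log p)/n\}^{1/2}$, where $s_0$ of the $p$ coefficients are nonzero. Their theory allows a non-canonical link, a known dispersion factor, any power $\alpha\in(0,1]$ of the likelihood, and any polynomial penalty on the dimension. Lee et al. (2025) and Li and Lu (2026) have since obtained selection consistency, and the latter also a Bernstein–von Mises theorem. All three papers assume that the model is correct. In that case the choice between, say, the logit and probit links has no effect on the rate.

These choices are rarely known to be right. If the response depends on few covariates and the others are independent noise, then the best approximation under a wrong link is still exactly sparse. One can therefore ask which combinations of link, dispersion and power preserve the bound on the effective dimension, and whether some link preserves it regardless of the truth.

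It is known that misspecification can make posteriors overfit. Grünwald and Langford (2007) proved inconsistency in a classification problem. Grünwald and van Ommen (2017) demonstrated overfitting in linear regression and attributed it to mixtures that fit better than any member of the model. Sufficient conditions for contraction of fractional posteriors are given by Bhattacharya et al. (2019) and Grünwald and Mehta (2020). The closest work to ours is de Heide et al. (2020). For generalized linear models with a correct mean function, a bounded range of means and exponential tails, they proved that some sufficiently small power is safe, and they showed by simulation that the usual posterior can overfit. Rossell and Rubio (2023) studied variable selection under misspecification, including probit models. Agnoletto et al. (2025) and Hadj-Amar and Jewson (2026) calibrated the power through the variance function in fixed dimension. To our knowledge, this literature neither locates the power at which a sparse posterior becomes inconsistent nor describes the posterior beyond that point.

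We fit an exponential family with cumulant function $b$, dispersion $\tau$ and increasing link $h$. Up to a term free of the linear predictor $\eta$, one observation contributes the log-likelihood
$$
\ell(y,\eta)=[y\xi(\eta)-b\{\xi(\eta)\}]/\tau,\qquad \xi=(h\circ b')^{-1}.
$$
We define a number $m_c$ by comparing this model with the one obtained by adding a Gaussian random effect to $\eta$. The simplest case of our results has a fixed Laplace or normal slab, prior probability proportional to $p^{-As}$ on dimension $s$, and $\log n=o(\log p)$. The posterior then has the rates of Jeong and Ghosal (2021) if $\alpha<(1+A)m_c$, and it is inconsistent if $\alpha>(1+A)m_c$. We also treat polynomial $p$ and diffuse slabs. For the probit link $m_c$ always equals one, whereas for the logit link it can be arbitrarily small. In gamma regression it can be arbitrarily small even when the mean and variance functions are both correct.

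The proofs borrow several ideas. The upper bounds use the truncation familiar from the random energy model (Derrida, 1981). The lower bound chooses covariates in stages, as in the sparse regression encoder of Venkataramanan et al. (2014), and steers the choice by the drift of Föllmer (1985); see also Boué and Dupuis (1998) and Lehec (2013). Montanari and Zhou (2024) used stochastic control for a related problem on dense projections of Gaussian data. The closure of the probit model under Gaussian random effects is classical (e.g., Zeger et al., 1988).

## 2. SETUP AND PRIOR SPECIFICATION

### 2.1. *Notation and sampling model*

Throughout, $p>n\to\infty$ and $s_0\log p=o(n)$. We write $S_\beta$ for the support of $\beta$ and $s_\beta=|S_\beta|$. Dots denote derivatives in $\eta$, and $\Phi$ is the standard normal distribution function. The variable $Z$ is standard normal and independent of everything else, and $E_Z$ integrates over $Z$ alone. An event holds with high probability if its probability tends to one.

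*Assumption* 1. For each $y$, the function $\ell(y,\cdot)$ is twice continuously differentiable with $\ddot\ell<0$. There are a function $M$ and a constant $C_0$ such that $N(y,\eta)=M(y)-\ell(y,\eta)\ge1$ and $|\dot\ell|+|\ddot\ell|\le C_0N$.

Section 4 verifies this for all five models of Jeong and Ghosal (2021). The data need not follow the fitted model.

*Assumption* 2. The observations $(Y_i,X_i)$ are independent and identically distributed, with
$$
X_i=QV_i+(I_p-QQ^{\rm T})G_i .
$$
The matrix $Q\in\mathbb R^{p\times d}$ has orthonormal columns, and its nonzero rows form a set $S_0$ of size $s_0$. The pair $(Y_i,V_i)$ has a fixed law $P$ on $\mathbb R\times\mathbb R^d$, and $G_i$ is an independent standard normal vector in $\mathbb R^p$. The matrix $E(VV^{\rm T})$ is nonsingular, $E\{N(Y,0)^4\}<\infty$, and $E\exp(t\|V\|_2)<\infty$ for all $t$. The function $\theta\mapsto E\ell(Y,V^{\rm T}\theta)$ attains its maximum at some $\theta_0$.

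This covers standard Gaussian designs in which the response depends arbitrarily on $d$ sparse indices, with $s_0$ allowed to grow. It also covers a fixed number of non-Gaussian covariates, such as an intercept, accompanied by Gaussian noise covariates. By strict concavity and Jensen's inequality, $\theta_0$ is unique and $\beta_0=Q\theta_0$ is the unique maximizer of $E\ell(Y,X^{\rm T}\beta)$ over $\mathbb R^p$.

Let $\Lambda_n(\beta)=\exp\sum_{i=1}^n\{\ell(Y_i,X_i^{\rm T}\beta)-\ell(Y_i,X_i^{\rm T}\beta_0)\}$. For a prior $\Pi$ and any $\alpha>0$, the posterior $\Pi_\alpha$ is the probability measure proportional to $\Lambda_n^\alpha\,d\Pi$. We say that it concentrates on $\mathcal B_n$ if $E\,\Pi_\alpha(\mathcal B_n)\to1$.

### 2.2. *Prior specification*

We use the priors of Jeong and Ghosal (2021) with no cap on the dimension. A size $s$ is drawn from $\pi_p$, a support $S$ of that size is drawn uniformly, and $\beta_S$ is drawn from a density $g_S$. For positive constants $A_1,\ldots,A_4$,
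$$
A_1p^{-A_3}\le \pi_p(s)/\pi_p(s-1)\le A_2p^{-A_4},\qquad s=1,\ldots,p. \tag{1}
$$
The contraction rates require only a prior mass condition on the slab.

*Assumption* 3. For some constant $A_5$, we have $g_{S_0}(\beta_{S_0})\ge p^{-A_5s_0}$ whenever $\|\beta_{S_0}-\beta_{0,S_0}\|_2\le1$.

To locate the threshold, we need the prior cost of a variable to first order.

*Assumption* 4. We have $A_3=A_4=A$ and $\log n/\log p\to\nu\in[0,1)$. There is a constant $B\ge0$ such that, for every fixed $R$,
$$
\log g_S(\beta_S)=(s/2)\log n-Bs\log p+o(n)
$$
uniformly over $s=|S|\le Rn/\log p$ and $\|\beta_S\|_2\le R$.

Under Assumption 4 we define the effective power
$$
m_\alpha=\frac{\alpha(1-\nu)}{1-\nu+A+B}.
$$

## 3. POSTERIOR CONTRACTION AND THE CRITICAL POWER

For $w=(\theta,\sigma)\in\mathcal W=\mathbb R^d\times[0,\infty)$ and $m>0$, put
$$
\Psi_m(w)=E\left[\frac1m\log E_Z\exp\{m\ell(Y,V^{\rm T}\theta+\sigma Z)\}-\ell(Y,V^{\rm T}\theta_0)\right], \tag{2}
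$$
and define
$$
D(m)=\sup_{w\in\mathcal W}\Psi_m(w),\qquad m_c=\sup\{m>0:D(m)=0\}.
$$
Thus $\Psi_1$ is the expected gain in log-likelihood from an observation-level random effect. The function $D$ is finite, nonnegative and nondecreasing. It is convex in $1/m$, and hence differentiable outside a countable set. Lemma A2 shows that
$$
0<m_c\le1/\kappa,\qquad \kappa=\frac{E\{\dot\ell(Y,V^{\rm T}\theta_0)^2\}}{E\{-\ddot\ell(Y,V^{\rm T}\theta_0)\}}. \tag{3}
$$
The ratio $\kappa$ measures local overdispersion, and its connection with random effects is due to Chesher (1984). If the model is correct, then $\kappa=1$ and $-\Psi_1$ is a Kullback–Leibler divergence, so $m_c=1$.

A coefficient vector corresponds to the point
$$
w(\beta)=(Q^{\rm T}\beta,\ \|\beta-QQ^{\rm T}\beta\|_2)\in\mathcal W .
$$
This map is 1-Lipschitz. With $w_0=(\theta_0,0)$, it satisfies $\|w(\beta)\|_2=\|\beta\|_2$ and $\|w(\beta)-w_0\|_2=\|\beta-\beta_0\|_2$.

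Assumptions 1–2 and (1) are in force from now on. The first lemma limits the likelihood attainable with a given number of variables, however large their coefficients.

LEMMA 1 (LIKELIHOOD UPPER BOUND). *Fix $K,m,\epsilon>0$. With high probability, every $\beta$ with $s_\beta\le Kn/\log p$ satisfies*
$$
\log\Lambda_n(\beta)\le m^{-1}s_\beta\log(p/n)+n\{D(m)+\epsilon\}. \tag{4}
$$
*If $m<m_c$, then with high probability every such $\beta$ also satisfies*
$$
\log\Lambda_n(\beta)\le m^{-1}(s_\beta+1)\log p. \tag{5}
$$

The second lemma shows that the gain in (2) can be achieved with the irrelevant covariates actually present.

LEMMA 2 (EVIDENCE LOWER BOUND). *Under Assumption 3, there is a constant $K_0$ such that $\int\Lambda_n^\alpha\,d\Pi\ge p^{-K_0s_0}$ with high probability. Under Assumption 4,*
$$
n^{-1}\log\int\Lambda_n^\alpha\,d\Pi\ge\alpha D(m_\alpha)-o_P(1).
$$

THEOREM 1 (EFFECTIVE DIMENSION AND RECOVERY). *Suppose that Assumption 3 holds and $\alpha<(1+A_4)m_c$. Then there are constants $K_1,K_2,K_3$ such that the posterior concentrates on the set where*
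$$
s_\beta\le K_1s_0,\qquad \|\beta-\beta_0\|_2\le K_2\Big(\frac{s_0\log p}{n}\Big)^{1/2},\qquad \|\beta-\beta_0\|_1\le K_3s_0\Big(\frac{\log p}{n}\Big)^{1/2}.
$$

The theory used by de Heide et al. (2020) requires $\alpha<\bar\eta$, where $\bar\eta$ satisfies the strong central condition $E\{\Lambda_1^{\bar\eta}(\beta)\}\le1$ for all $\beta$. Jensen's inequality gives $\bar\eta\le m_c$, so Theorem 1 covers that range in the present setting. The extension can be substantial. For a Poisson model fitted to negative binomial counts, the strong central condition fails at every exponent because $E(e^{tY}\mid V)=\infty$ for large $t$, while $m_c$ is positive. Theorem 1 also needs neither a correct mean function nor a bounded parameter space.

THEOREM 2 (INCONSISTENCY). *Suppose that Assumption 4 holds and $m_\alpha>m_c$. Then there is a constant $c>0$ such that the posterior concentrates on the set where*
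$$
cn/\log p\le s_\beta\le n/(c\log p),\qquad \|\beta-\beta_0\|_2\ge c .
$$

This holds even if $s_0=1$. When $\nu=B=0$, the conditions of Theorems 1–2 are complementary apart from the boundary. The next result describes the posterior on both sides and extends the sharpness to other values of $\nu$ and $B$.

THEOREM 3 (LIMIT OF THE POSTERIOR). *Suppose that Assumption 4 holds. Suppose also that either $B=0$, or $\ell(Y,\cdot)$ is non-monotone with positive probability. With $m=m_\alpha$, the following hold for every $\epsilon>0$.*

(i) *$n^{-1}\log\int\Lambda_n^\alpha\,d\Pi\to\alpha D(m)$ in probability.*

(ii) *The posterior concentrates on $\{\beta:\Psi_m(w(\beta))>D(m)-\epsilon\}$.*

(iii) *If $D$ is differentiable at $m$, the posterior concentrates on $\{\beta:|n^{-1}s_\beta\log(p/n)-m^2D'(m)|<\epsilon\}$.*

*In particular, the posterior is $\ell_2$-consistent at $\beta_0$ for $\alpha<\alpha_c$ and inconsistent for $\alpha>\alpha_c$, where*
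$$
\alpha_c=\Big(1+\frac{A+B}{1-\nu}\Big)m_c. \tag{6}
$$

By (ii), the sparse posterior in effect fits the mixed model (2), and the norm of the spurious coefficients estimates the standard deviation of the random effect. A model that such an effect cannot improve should therefore be protected against overfitting. Among binary models, this singles out one link.

THEOREM 4 (CHARACTERIZATION OF THE PROBIT LINK). *Consider binary regression with $\tau=1$, where $F=h^{-1}$ is a distribution function for which Assumption 1 holds.*

(i) *If $F=\Phi$, then $m_c=1$ for every law $P$ satisfying Assumption 2.*

(ii) *If $F$ is not a normal distribution function, then $m_c<1$ when $V$ is standard normal and $P(Y=1\mid V)=\Phi(\gamma V)$, for any $\gamma\ne0$.*

(iii) *If $\log\{1-F(x)+F(-x)\}=o(x^2)$ as $x\to\infty$, then $\inf_Pm_c=0$. This holds even over laws for which $V$ is a bounded scalar and $P(Y=1\mid V)$ is increasing in $V$.*

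By (i) and Theorem 1, the probit posterior contracts at the usual rates for every $\alpha\le1$, every $A_4>0$ and every true regression function. By (ii) and Theorem 2, the usual posterior under any other link is inconsistent on probit data when $(A+B)/(1-\nu)$ is small enough. Part (iii) applies to the logit and complementary log-log links. For these, given any $\alpha$ and any prior satisfying Assumption 4, some monotone regression on a single covariate makes the posterior inconsistent.

## 4. APPLICATIONS

### 4.1. *Examples of the prior density*

Let $\lambda$ be bounded, with $\lambda=p^{-B_0+o(1)}$ for some $B_0\ge0$. The densities below satisfy Assumptions 3–4. To check this, use that $\|\beta_0\|_2$ is fixed and that $s+s\log(n/s)=o(n)$ uniformly over $s\le Rn/\log p$.

*Example* 1 (*Product slabs*). Take independent Laplace or normal coordinates of scale $\lambda^{-1}$, or uniform coordinates of that scale with $\lambda\to0$. Then $\log g_S=s\log\lambda+O(s)$ on bounded balls, so $B=B_0+\nu/2$.

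*Example* 2 (*Elliptical Laplace*). For $g_S\propto\exp(-\lambda\|\beta_S\|_2)$, Stirling's formula gives $\log g_S=s\log\lambda-(s/2)\log s+O(s)$ on bounded balls. Hence $B=B_0+\nu$.

*Example* 3 (*Normalized normal*). The centred normal density with covariance $I_s/s$ keeps the prior mean of $\|\beta\|_2^2$ fixed as the model grows. It has $B=0$ for every $\nu$, so (6) applies to binary regression with polynomial $p$.

### 4.2. *Examples of generalized linear models*

*Example* 4 (*Binary regression*). The logit, probit and complementary log-log links satisfy Assumption 1 with $M=1$. The logistic derivatives are bounded. For the probit link, $\ddot\ell$ is bounded and $\dot\ell$ grows linearly where $-\ell$ grows quadratically. For the complementary log-log link, $\ell(0,\eta)=-e^\eta$ and $\ell(1,\cdot)$ has bounded first and second derivatives.

*Example* 5 (*Linear regression*). Take $N=1+(y-\eta)^2/(2\tau)$, so that $\kappa=E(Y-V^{\rm T}\theta_0)^2/\tau$. For each $\sigma$, the maximum of (2) is at $\theta_0$ and equals
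$$
\frac\kappa2\Big(1-\frac1x\Big)-\frac{\log x}{2m},\qquad x=1+\frac{m\sigma^2}{\tau}.
$$
The best value is $x=\max(1,m\kappa)$, so $m_c=1/\kappa$. For $m=m_\alpha>1/\kappa$, Theorem 3 gives the posterior limits
$$
\|\beta-\beta_0\|_2^2\to\tau(\kappa-1/m),\qquad n^{-1}s_\beta\log(p/n)\to\tfrac12\log(m\kappa).
$$

*Example* 6 (*Count regression*). For $\ell=y\eta-e^\eta$, the choice $M=1+y\log(1+2y)$ gives $N\ge1+y+e^\eta/2$, which verifies Assumption 1. If the mean is correct and the variance is $\varphi$ times the mean, then $\kappa=\varphi$. By (3), the usual Poisson posterior is inconsistent whenever $\varphi>1+(A+B)/(1-\nu)$. For negative binomial regression, $\ell=y\eta-(y+r)\log(r+e^\eta)$ and we may take $M=1+y-r\log r$. In both models, Theorem 3 applies for every $B$ provided that $P(Y>0)>0$.

*Example* 7 (*Gamma regression with the log-link*). Let $\ell=-ye^{-\eta}-\eta$; other shape parameters multiply $\ell$ by a constant. With $M=1+|\log(y/2)|$ we have $N\ge1+ye^{-\eta}/2$, so Assumption 1 holds. Theorem 3 applies for every $B$.

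Let $Y=T\exp(V^{\rm T}\theta_0)$, where $T$ is independent of $V$, has mean one, and takes the two values $\delta\in(0,1)$ and $1+1/(1-\delta)$. Then $T$ has variance one. The fitted mean and variance functions are exactly right, and $\kappa=1$. However,
$$
\Psi_m(\theta_0,\sigma)=1+m^{-1}E\log E_Z\exp(-mTe^{-\sigma Z}-m\sigma Z).
$$
As $\delta\to0$, the law of $T$ tends to the uniform law on $\{0,2\}$. The limit of the last display is at least
$$
m\sigma^2/4-1/2+(2m)^{-1}\log\{\Phi(1/\sigma)-1/2\},
$$
which is positive for large $\sigma$. Hence $m_c\to0$ as $\delta\to0$. A quasi-posterior with exactly correct first two moments can therefore be inconsistent, whatever fixed power and penalty are used.

## 5. DISCUSSION

Example 7 shows that the critical power is a global property of the likelihood. When $m_c<m<1/\kappa$, the point $w_0$ is a strict local maximum of $\Psi_m$, and the posterior moves to a distant region. An expansion of the likelihood around $\beta_0$ cannot detect this.

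Some cases remain open. For binary responses with $B>0$, Theorems 1–2 only place the transition between $(1+A)m_c$ and the value in (6). The difficulty is that a diffuse slab need not penalize models that separate the data. When $\nu+B>0$ and Theorem 3 applies, we obtain consistency between these two values but no rate. We make no consistency claim at the critical power itself.

The results concern the posterior distribution of $\beta$, and the posterior predictive distribution may behave better. A cap on the dimension of order $o(n/\log p)$ would exclude the models in Theorem 2, but it requires a known bound on $s_0$. Finally, the proofs use the Gaussian law of the irrelevant covariates, and we do not claim that the probit link is robust for arbitrary fixed designs.

## APPENDIX: PROOFS

Subtracting $M(y)$ from $\ell$ changes neither $\Lambda_n$ nor $\Psi_m$, so we take $\ell=-N\le-1$. Assumption 1 gives
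$$
N(y,\eta+x)\le e^{C_0|x|}N(y,\eta). \tag{A1}
$$
Write $U=(V,Z)$, so that $U^{\rm T}w=V^{\rm T}\theta+\sigma Z$. Let $\mathcal F$ be the $\sigma$-field generated by all the $(Y_i,V_i)$, and let $\hat\Psi_m$ be (2) with the outer expectation replaced by the sample average. Then
$$
E\{\Lambda_n^m(\beta)\mid\mathcal F\}=\exp[mn\hat\Psi_m\{w(\beta)\}]. \tag{A2}
$$
We twice use Chebyshev's association inequality: an increasing function and a decreasing function of one random variable have nonpositive covariance. Unmarked vector norms are Euclidean, and the constants $c,C$ may change between lines.

### *The finite-dimensional problem*

For a unit vector $\omega\in\mathcal W$ and $\delta>0$, define
$$
\ell^{\omega,\delta}(y,u)=\sup\{\ell(y,tx):t\ge1/\delta,\ |x-u^{\rm T}\omega|\le\delta(1+\|u\|)\}.
$$
Define $\Psi_m^{\omega,\delta}$ and $\hat\Psi_m^{\omega,\delta}$ by using $\ell^{\omega,\delta}(Y,U)$ in place of $\ell(Y,U^{\rm T}w)$. They dominate $\Psi_m(w)$ and $\hat\Psi_m(w)$ whenever $\|w\|\ge1/\delta$ and $w/\|w\|$ is within $\delta$ of $\omega$. Let $\Psi_m^\omega$ be the decreasing limit of $\Psi_m^{\omega,\delta}$ as $\delta\downarrow0$.

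LEMMA A1. *Let $\omega=(\theta,\sigma)$. If $\sigma>0$ and $\ell(Y,\cdot)$ is almost surely monotone, with direction $\varsigma(Y)\in\{-1,1\}$, then*
$$
\Psi_m^\omega=E\{\sup_\eta\ell(Y,\eta)-\ell(Y,V^{\rm T}\theta_0)\}+m^{-1}E\log\Phi\{\varsigma(Y)V^{\rm T}\theta/\sigma\}. \tag{A3}
$$
*Otherwise $\Psi_m^\omega=-\infty$. In either case, $\Psi_m(w_k)\to\Psi_m^\omega$ if $\|w_k\|\to\infty$ and $w_k/\|w_k\|\to\omega$.*

*Proof.* If $\pm u^{\rm T}\omega>0$, then $\ell^{\omega,\delta}(y,u)$ decreases to $\ell(y,\pm\infty)$. A non-monotone concave function tends to $-\infty$ at both ends. A monotone, strictly concave function that is bounded above has a finite limit at exactly one end. For $\sigma>0$, monotone convergence now gives the stated value of $\Psi_m^\omega$.

If $\sigma=0$ and $\Psi_m^\omega>-\infty$, the same argument shows that $t\mapsto\ell\{Y,V^{\rm T}(\theta_0+t\theta)\}$ is almost surely nondecreasing. This contradicts the uniqueness of $\theta_0$.

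The domination noted above gives $\limsup\Psi_m(w_k)\le\Psi_m^\omega$, which settles the infinite case. In case (A3), write $w_k=(\theta_k,\sigma_k)$. The integrands converge pointwise, and dominated convergence applies because
$$
e^{m\ell(Y,0)}\,\Phi(-|V^{\rm T}\theta_k|/\sigma_k)\le E_Z\exp\{m\ell(Y,U^{\rm T}w_k)\}\le1. \qquad\square
$$

By (A1), $\Psi_m$ is continuous on $\mathcal W$. It therefore extends continuously, with values in $[-\infty,\infty)$, to the compact space $\overline{\mathcal W}$ obtained by adding one point at infinity in each direction.

LEMMA A2. (i) *The bounds in (3) hold.*

(ii) *For every $m>0$ and every fixed nonempty $\mathcal B\subset\mathcal W$, $\sup_{\mathcal B}\hat\Psi_m\le\sup_{\mathcal B}\Psi_m+o_P(1)$.*

(iii) *If $m<m_c$, then $\Psi_m$ has a negative supremum outside each neighbourhood of $w_0$ in $\overline{\mathcal W}$. Moreover, for some $c>0$ and uniformly in $w$,*
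$$
n\hat\Psi_m(w)\le O_P(1)-cn\min(\|w-w_0\|^2,1). \tag{A4}
$$

*Proof.* Let $\psi_m$ be the integrand in (2), regarded as a function of $w\in\mathbb R^{d+1}$. Write $N=N(Y,U^{\rm T}w)$, and let $\tilde E$ integrate over $Z$ with the extra weight $e^{-mN}/E_Ze^{-mN}$. Then
$$
\nabla\psi_m=\tilde E(\dot\ell U),\qquad \nabla^2\psi_m=\tilde E(\ddot\ell UU^{\rm T})+m\,\widetilde{\rm cov}(\dot\ell U).
$$
On $\|w\|\le R$, put $\bar N=N(Y,0)e^{C_0R\|V\|}$. Association and (A1) give $\tilde EN^4\le E_ZN^4\le C\bar N^4$. By Jensen's inequality the weight is at most $e^{C\bar N}$, and integrating the Gaussian tail gives $\tilde EZ^4\le C\bar N^2$. Thus $\psi_m$ and its first two derivatives are bounded on the ball by $C\bar N^3(1+\|V\|^2)$. This envelope is integrable by Hölder's inequality. We may therefore differentiate under the expectation, and the uniform law of large numbers applies to $\psi_m$ and its Hessian on bounded sets.

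At $w_0$, the function $\psi_m$ vanishes. Its gradient is $(\dot\ell V,0)$, which has mean zero and finite variance, and
$$
\nabla^2\Psi_m(w_0)={\rm diag}\{E(\ddot\ell VV^{\rm T}),\ E\ddot\ell+mE\dot\ell^2\}.
$$
If $m\kappa>1$, the last entry is positive and $D(m)>0$. Hence $m_c\le1/\kappa$. If $m\kappa<1$, the matrix is negative definite, and $\Psi_m\le0$ near $w_0$.

At every other point of $\overline{\mathcal W}$, $\Psi_m$ is negative for small $m$. Indeed, as $m\downarrow0$ it decreases to $E\ell(Y,U^{\rm T}w)-E\ell(Y,V^{\rm T}\theta_0)<0$ at finite points, and to $-\infty$ at infinite points. Continuity, monotonicity in $m$ and compactness give $m_c>0$. This proves (i).

For (ii), fix $a>\sup_{\mathcal B}\Psi_m$. By Lemma A1, each direction $\omega$ in which $\mathcal B$ accumulates at infinity has some $\delta_\omega$ with $\Psi_m^{\omega,\delta_\omega}<a$. These directions form a compact set. Finitely many of the averages $\hat\Psi_m^{\omega,\delta_\omega}$ therefore dominate $\hat\Psi_m$ on $\mathcal B$ outside a bounded set. Apply the ordinary law of large numbers to them, and the uniform law on the bounded set.

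For (iii), note that $\Psi_m(\theta,0)<0$ for $\theta\ne\theta_0$. At finite points with $\sigma>0$, $\Psi_m$ is strictly increasing in $m$ by Lyapunov's inequality, and the same is true of (A3). Comparison with some $m'\in(m,m_c)$ shows that $\Psi_m<0$ on $\overline{\mathcal W}\setminus\{w_0\}$. Compactness gives the first assertion. Since $m\kappa<1$, Taylor's theorem gives
$$
n\hat\Psi_m(w)\le O_P(n^{1/2})\|w-w_0\|-2cn\|w-w_0\|^2
$$
on a small fixed ball around $w_0$. This yields (A4) on the ball, and (ii) yields it outside. $\square$

### *Rounding and the likelihood upper bound*

Put $\rho=n^{-1/2}(\log p)^{-2}$. A rounding of $\beta$ is a point $\beta'\in\rho\mathbb Z^p$ with $S_{\beta'}\subset S_\beta$ and $\|\beta'-\beta\|_\infty\le\rho$. If $s_\beta\le n$, then $\|\beta'-\beta\|\le(\log p)^{-2}$. Let $X$ denote the design matrix.

LEMMA A3. *Fix $\delta>0$. With high probability, the following hold for all $\beta$ and all $S\supset S_\beta$ with $k=|S|\le n$.*

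(i) *Some rounding satisfies $\|X(\beta'-\beta)\|_\infty\le\delta$.*

(ii) *If $\Lambda_n(\beta)\ge1$, some rounding satisfies $\log\Lambda_n(\beta')\ge\log\Lambda_n(\beta)-k$.*

(iii) *If $\Lambda_n(\beta)\ge1$ and $\underline g$ is the infimum of $g_S$ over the unit ball around $\beta_S$, then*
$$
\int\Lambda_n^\alpha\,d\Pi\ge\Lambda_n^\alpha(\beta)\,e^{-\alpha k}\,\pi_p(k)\binom pk^{-1}(2\rho)^k\,\underline g .
$$

*Proof.* With high probability, $\max_{i,j}|X_{ij}|\le2\log p$ and $\sum_iN(Y_i,X_i^{\rm T}\beta_0)\le Cn$. Fix such data. Let $\zeta$ be supported on $S$, with independent centred coordinates bounded by $\rho$. By Hoeffding's lemma, $X_i^{\rm T}\zeta$ is sub-Gaussian with variance proxy $4k/(n\log^2p)$. Hence
$$
{\rm pr}_\zeta(\|X\zeta\|_\infty>\delta)\le2n\exp(-\delta^2\log^2p/8)<1
$$
for large $n$. Taylor's theorem and (A1) give
$$
E_\zeta\log\Lambda_n(\beta+\zeta)\ge\log\Lambda_n(\beta)-\frac{Ck}{n\log^2p}\sum_iN(Y_i,X_i^{\rm T}\beta).
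$$
If $\Lambda_n(\beta)\ge1$, the sum is at most $Cn$, so the subtracted term is at most $k$. Unbiased random rounding of each coordinate proves (i) and (ii). For (iii), take $\zeta_S$ uniform on $[-\rho,\rho]^k$ and apply Jensen's inequality. $\square$

*Proof of Lemma 1.* Uniformly over $k\le Kn/\log p$,
$$
\log\binom pk\le k\log(p/n)+o(n). \tag{A5}
$$
By comparison of volumes, a ball of fixed radius contains at most $\{C(n/k)^{1/2}\log^2p\}^k=e^{o(n)}$ points of $\rho\mathbb Z^k$.

We first treat large vectors. Fix a real number $a>\max_\omega\Psi_m^\omega$. Choose finitely many pairs $(\omega,\delta_\omega)$ with $\Psi_m^{\omega,\delta_\omega}<a$, such that the balls of radii $\delta_\omega/2$ around the $\omega$ cover the unit vectors of $\mathcal W$. Put $\delta=\min\delta_\omega$ and $R=1/\delta$.

If $\|\beta\|>R$, round $\bar\beta=\beta/\|\beta\|$ to $\beta'$ by Lemma A3(i). For large $n$, one of the chosen $\omega$ satisfies $\|w(\beta')-\omega\|\le\delta_\omega$. For each fixed lattice point we can write $X_i^{\rm T}\beta'=U_i^{\rm T}w(\beta')$, where $U_i=(V_i,Z_i)$ and the $Z_i$ are independent standard normal variables given $\mathcal F$. If the last coordinate of $w(\beta')$ is zero, we use auxiliary variables $Z_i$. Then $|X_i^{\rm T}\bar\beta-U_i^{\rm T}\omega|\le\delta_\omega(1+\|U_i\|)$, and so
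$$
\log\Lambda_n(\beta)\le L(\beta',\omega):=\sum_i\{\ell^{\omega,\delta_\omega}(Y_i,U_i)-\ell(Y_i,V_i^{\rm T}\theta_0)\}.
$$
We have $E(e^{mL}\mid\mathcal F)=\exp(mn\hat\Psi_m^{\omega,\delta_\omega})$, which with high probability is at most $e^{mna}$ for all the chosen $\omega$. Apply Markov's inequality and a union bound over sizes, supports, lattice points and directions. With high probability,
$$
\log\Lambda_n(\beta)\le m^{-1}s_\beta\log(p/n)+na+o(n)
$$
for all these $\beta$. By Lemma A1 we may take $a=D(m)+\epsilon/2$, which gives (4). If $m<m_c$, Lemma A2(iii) lets us take $a<0$, which gives (5).

Now let $\|\beta\|\le R$. We may assume that $\Lambda_n(\beta)\ge1$, and we round $\beta$ by Lemma A3(ii). The same union bound, with (A2) and Lemma A2(ii), proves (4).

For (5), choose $m'\in(m,m_c)$. For a support of size $k$, sum over the lattice points in that support with norm at most $R+1$. By (A2) and (A4),
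$$
\sum_{\beta'}E\{\Lambda_n^{m'}(\beta')\mid\mathcal F\}\le O_P(1)\sum_{\beta'}e^{-cn\|\beta'-\beta_0\|^2}\le O_P(1)(C\log^2p)^k,
$$
with the same random factor for all supports. The conditional probability that some such point has $\log\Lambda_n(\beta')>m^{-1}(k+1)\log p-k$ is thus at most
$$
O_P(1)\sum_{k\ge0}(Cp\log^2p)^k\,p^{-(k+1)m'/m}=o_P(1). \qquad\square
$$

### *The evidence lower bound*

*Proof of Lemma 2.* Condition (1) implies that $\pi_p(0)\to1$. The first assertion follows from Lemma A3(iii) with $\beta=\beta_0$ and $S=S_0$.

For the second, put $m=m_\alpha$. Assumption 4, (A5) and Lemma A3(iii) give
$$
\log\int\Lambda_n^\alpha\,d\Pi\ge\alpha\{\log\Lambda_n(\beta)-m^{-1}|S|\log(p/n)\}-o(n) \tag{A6}
$$
for bounded $\beta$ with $\Lambda_n(\beta)\ge1$ and any $S\supset S_\beta$ of size $O(n/\log p)$. If $D(m)=0$, take $\beta=\beta_0$. Otherwise, fix $w=(\theta,\sigma)$ with $\Psi_m(w)>0$, and fix $0<\epsilon<\Psi_m(w)/2$. We construct a vector for which the expression in braces is at least $n\{\Psi_m(w)-\epsilon-o_P(1)\}$.

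*Step* 1. We claim that there are an integer $J$ and bounded measurable functions $a_j=a_j(Y,V,Z_1,\ldots,Z_{j-1})$, with $\mu_j=Ea_j^2>0$, such that
$$
E\ell\Big\{Y,V^{\rm T}\theta+\frac{\sigma}{J^{1/2}}\sum_{j=1}^J(Z_j+a_j)\Big\}-\frac1{2m}\sum_{j=1}^J\mu_j\ge E\ell(Y,V^{\rm T}\theta_0)+\Psi_m(w)-\epsilon. \tag{A7}
$$
Here the $Z_j$ are independent standard normal variables, independent of $(Y,V)$.

Condition on $(Y,V)$ and write $N(x)=N(Y,V^{\rm T}\theta+\sigma x)$. For $\delta\in(0,1)$, put
$$
f(x)=e^{-mN(x)}+\delta,\qquad f_t(x)=E_Zf\{x+(1-t)^{1/2}Z\},\qquad a(t,x)=\partial_x\log f_t(x).
$$
By Assumption 1, the functions $f,f',f''$ are bounded uniformly in $(Y,V)$. Since $f\ge\delta$, the drift $a$ is bounded, Lipschitz in $x$ and uniformly continuous in $t$, again uniformly in $(Y,V)$.

Let $dH_t=a(t,H_t)\,dt+dW_t$ with $H_0=0$, where $W$ is a Brownian motion. By Girsanov's theorem, $H_1$ has density $f/f_0(0)$ relative to the standard normal law. Itô's formula gives $d\log f_t(H_t)=a^2\,dt/2+a\,dW_t$. Taking expectations, including over $(Y,V)$, we obtain
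$$
-EN(H_1)-\frac1{2m}E\int_0^1a(t,H_t)^2\,dt=\frac1mE\log f_0(0)-\frac1mE\log\{1+\delta e^{mN(H_1)}\}.
$$
The first term on the right is at least $E\ell(Y,V^{\rm T}\theta_0)+\Psi_m(w)$. Since $f$ is a decreasing function of $N$, association bounds the last expectation by $E\log\{1+\delta e^{mN(Z)}\}$. This tends to zero with $\delta$ by dominated convergence.

Fix a small $\delta$, and take the Euler scheme $H^{(0)},\ldots,H^{(J)}$ with step $1/J$, driven by the increments $J^{-1/2}Z_j$ of $W$. Put $a_j=J^{-1/2}a\{(j-1)/J,H^{(j-1)}\}$. As $J\to\infty$, we have $H^{(J)}\to H_1$ in probability and $\sum_j\mu_j\to E\int a^2\,dt$. Moreover $|H^{(J)}|\le|W_1|+C$, so (A1) gives $EN(H^{(J)})\to EN(H_1)$. Thus (A7) holds strictly for large $J$. Any $a_j$ that vanishes almost surely can then be replaced by a small positive constant. This proves the claim.

*Step* 2. The columns of $X$ outside $S_0$ are independent standard normal vectors, independent of $\mathcal F$. Form $J$ disjoint blocks of $q=\lfloor(p-s_0)/J\rfloor$ such columns, and put
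$$
k_j=\lceil n\mu_j/\{2\log(p/n)\}\rceil .
$$
Suppose that vectors $\mathbf Z_1,\ldots,\mathbf Z_{j-1}\in\mathbb R^n$ have been constructed. Apply $a_j$ to each observation to obtain $\mathbf a_j\in\mathbb R^n$. Let $u_j=\mathbf a_j/\|\mathbf a_j\|$, or any fixed unit vector if $\mathbf a_j=0$.

Let $S_j$ index the $k_j$ columns of block $j$ with the largest inner products with $u_j$, and let $T_j$ be their sum divided by $k_j^{1/2}$. With an auxiliary standard normal variable $\zeta_j$, set
$$
\mathbf Z_j=(I_n-u_ju_j^{\rm T})T_j+\zeta_ju_j .
$$
The selection is independent of the components orthogonal to $u_j$. Hence $\mathbf Z_j$ is standard normal and independent of $\mathcal F$ and of the earlier stages. In particular, $\|\mathbf a_j\|^2/n\to\mu_j$ in probability.

If $q/k\to\infty$, the sum of the largest $k$ among $q$ independent standard normal variables is $k\{2\log(q/k)\}^{1/2}\{1+o_P(1)\}$. The lower bound follows by counting exceedances, and the upper bound from a union bound over subsets. Since $\log(q/k_j)\sim\log(p/n)$, we obtain $u_j^{\rm T}T_j=\|\mathbf a_j\|\{1+o_P(1)\}$. Therefore
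$$
T_j=\mathbf Z_j+\{1+o_P(1)\}\,\mathbf a_j .
$$

Define $\beta=Q\theta+\sigma\sum_j(Jk_j)^{-1/2}1_{S_j}$ and $S=S_0\cup S_1\cup\cdots\cup S_J$. Then $\|\beta\|=\|w\|$ and $n^{-1}|S|\log(p/n)\to\sum_j\mu_j/2$. Since the $a_j$ are bounded,
$$
X_i^{\rm T}\beta=V_i^{\rm T}\theta+\sigma J^{-1/2}\sum_j(\mathbf Z_{ji}+\mathbf a_{ji})+o_P(1)
$$
uniformly in $i$. The law of large numbers, (A1) and (A7) give the required bound in (A6). They also show that $\Lambda_n(\beta)\ge1$ with high probability. Finally, let $\epsilon\downarrow0$ and take the supremum over $w$. $\square$

### *Proofs of the theorems*

With high probability, $\log\Lambda_n(\beta)\le\sum_iN(Y_i,X_i^{\rm T}\beta_0)\le Cn$ for all $\beta$. Also $\pi_p(k)\le(A_2p^{-A_4})^k$. For a large fixed $K$, models with more than $k_n=Kn/\log p$ variables therefore contribute at most $e^{-n}$ to $\int\Lambda_n^\alpha\,d\Pi$. They are negligible by Lemma 2, and we restrict attention to $s_\beta\le k_n$.

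*Proof of Theorem 1.* Choose $m$ with $\alpha/(1+A_4)<m<\min(\alpha,m_c)$, and put $r=\alpha/m-1<A_4$. By (5), with high probability $\Lambda_n^\alpha\le p^{r(s_\beta+1)}\Lambda_n^m$. For a deterministic set $\mathcal B\subset\{s_\beta\le k_n\}$, the conditional Markov inequality with (A2) and (A4) gives
$$
\int_{\mathcal B}\Lambda_n^\alpha\,d\Pi\le O_P(1)\int_{\mathcal B}p^{r(s_\beta+1)}\exp\{-cn\min(\|\beta-\beta_0\|^2,1)\}\,d\Pi(\beta).
$$
On $\{s_\beta>K_1s_0\}$, the last integral is at most $2p^r(A_2p^{r-A_4})^{K_1s_0}$. On $\{n\|\beta-\beta_0\|^2>K_2^2s_0\log p\}$, it is at most $2p^{r-cK_2^2s_0}$ for large $n$. Both bounds are $o(p^{-K_0s_0})$ when $K_1$ and $K_2$ are large, so Lemma 2 gives the first two assertions. The Cauchy–Schwarz inequality gives the third. $\square$

*Proof of Theorem 2.* Put $D=D(m_\alpha)>0$. By Lemma 2, the posterior concentrates on $\{\log\Lambda_n(\beta)\ge nD/2\}$. Applying (5) with any $m<m_c$ gives $s_\beta\ge cn/\log p$ on this set.

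Let $\dot\ell_i=\dot\ell(Y_i,V_i^{\rm T}\theta_0)$. The gradient of $\log\Lambda_n$ at $\beta_0$ is
$$
Q\sum_i\dot\ell_iV_i+(I_p-QQ^{\rm T})\sum_i\dot\ell_iG_i .
$$
The first term has norm $O_P(n^{1/2})$. Given $\mathcal F$, each coordinate of the second is centred normal with variance at most $\sum_i\dot\ell_i^2$. The gradient thus has maximum norm at most $C(n\log p)^{1/2}$ with high probability. By concavity,
$$
nD/2\le\log\Lambda_n(\beta)\le C\{n(k_n+s_0)\log p\}^{1/2}\|\beta-\beta_0\|\le Cn\|\beta-\beta_0\|. \qquad\square
$$

*Proof of Theorem 3.* For a Borel set $\mathcal B\subset\mathcal W$, let $\mathcal B_k=\{\beta:s_\beta=k,\ w(\beta)\in\mathcal B\}$ and $r_k=n^{-1}k\log(p/n)$. Fix $m'<\alpha$ and write $\Lambda_n^\alpha=\Lambda_n^{\alpha-m'}\Lambda_n^{m'}$. Bound the first factor by (4). Bound the integral of the second by Markov's inequality, (A2) and Lemma A2(ii). Uniformly over $k\le k_n$,
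$$
\frac1n\log\int_{\mathcal B_k}\Lambda_n^\alpha\,d\Pi\le\Big(\frac\alpha{m'}-1\Big)r_k+(\alpha-m')D(m')+m'\sup_{\mathcal B}\Psi_{m'}+\frac1n\log\Pi(\mathcal B_k)+o_P(1). \tag{A8}
$$
In the non-monotone case, Lemma A1 shows that $\sup_{\|w\|>R}\Psi_{m'}\to-\infty$ as $R\to\infty$. Since $r_k$ is bounded, (A8) shows that $\{\|\beta\|>R\}$ contributes at most $e^{-n}$ for large $R$. We may therefore assume that either $B=0$ or $\mathcal B$ is bounded.

A ball of fixed radius in $\mathbb R^k$ has volume at most $(Ck^{-1/2})^k$. In either case, Assumption 4 thus gives
$$
n^{-1}\log\Pi(\mathcal B_k)\le-n^{-1}(A+B)k\log p+o(1)=-(\alpha/m-1)r_k+o(1).
$$
The right side of (A8) is then at most
$$
\alpha\{D(m')+r_k(1/m'-1/m)\}-m'\{D(m')-\sup_{\mathcal B}\Psi_{m'}\}+o_P(1). \tag{A9}
$$
Take $m'=m$, sum over $k$, and compare with Lemma 2. This proves (i), and taking $\mathcal B$ within $\{\Psi_m\le D(m)-\epsilon\}$ proves (ii).

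For (iii), the first expression in braces in (A9) equals $D(m)$ at $m'=m$ and has derivative $D'(m)-r_k/m^2$ there. A fixed $m'$ slightly above $m$ makes it smaller than $D(m)$ by a constant, uniformly over $r_k\ge m^2D'(m)+\epsilon$. A fixed $m'$ slightly below $m$ does the same over $r_k\le m^2D'(m)-\epsilon$. Both ranges are negligible by Lemma 2.

If $\alpha<\alpha_c$, consistency follows from (ii) and Lemma A2(iii). If $\alpha>\alpha_c$, Theorem 2 applies. $\square$

*Proof of Theorem 4.* For (i), the identity $E_Z\Phi(\eta+\sigma Z)=\Phi\{\eta(1+\sigma^2)^{-1/2}\}$ gives
$$
\Psi_1(\theta,\sigma)=\Psi_1\{\theta(1+\sigma^2)^{-1/2},0\}\le0 .
$$
Equality holds at $(2^{1/2}\theta_0,1)$, where $\Psi_m$ is strictly increasing in $m$. Hence $m_c=1$.

For the other parts, define the minimal logarithmic risk
$$
\mathcal R(F)=\inf_\theta E[-Y\log F(V^{\rm T}\theta)-(1-Y)\log\{1-F(V^{\rm T}\theta)\}].
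$$
Formula (A3) gives $D(m)\ge\mathcal R(F)-\mathcal R(\Phi)/m$, so
$$
m_c\le\mathcal R(\Phi)/\mathcal R(F). \tag{A10}
$$
In both remaining cases, each response has positive conditional probability on an event of positive probability where $V\ne0$. The risk therefore diverges as $|\theta|\to\infty$, and Assumption 2 holds.

In (ii), $\mathcal R(F)-\mathcal R(\Phi)$ is the expected Kullback–Leibler divergence between Bernoulli laws with means $\Phi(\gamma V)$ and $F(\theta_0V)$. By continuity, it vanishes only if $F(\theta_0v)=\Phi(\gamma v)$ for all $v$, which would make $F$ normal. Thus (A10) gives $m_c<1$.

For (iii), let $t$ be large and $\epsilon=e^{-t^2}$. Let $V$ be symmetric, with $|V|=t$ with probability $1-3\epsilon$ and $|V|=1$ otherwise. Let $P(Y=1\mid V)$ equal $0,1/3,2/3,1$ at $V=-t,-1,1,t$, respectively. Taking $\theta=2$ gives
$$
\mathcal R(\Phi)\le-\log\Phi(2t)-3\epsilon\log\Phi(-2)=O(\epsilon).
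$$
Now fix $L>0$. If $\theta>L$, the event $\{V=-1,Y=1\}$ contributes at least $-(\epsilon/2)\log F(-L)$ to the risk under $F$. If $\theta\le L$, the event $\{|V|=t\}$ contributes at least
$$
\tfrac12(1-3\epsilon)\{1-F(Lt)+F(-Lt)\}=e^{-o(t^2)}.
$$
Letting $t\to\infty$ and then $L\to\infty$ shows that $\mathcal R(F)/\epsilon\to\infty$. By (A10), $m_c\to0$. $\square$

## REFERENCES

Agnoletto, D., Rigon, T., and Dunson, D. B. (2025). Bayesian inference for generalized linear models via quasi-posteriors. *Biometrika*, 112.

Bhattacharya, A., Pati, D., and Yang, Y. (2019). Bayesian fractional posteriors. *The Annals of Statistics*, 47(1):39–66.

Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *The Annals of Probability*, 26(4):1641–1659.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica*, 52(4):865–872.

de Heide, R., Kirichenko, A., Mehta, N. A., and Grünwald, P. D. (2020). Safe-Bayesian generalized linear regression. *Proceedings of Machine Learning Research*, 108. arXiv:1910.09227.

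Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24(5):2613–2626.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems: Filtering and Control*, pages 156–163. Springer.

Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66:119–149.

Grünwald, P. D. and Mehta, N. A. (2020). Fast rates for general unbounded loss functions: From ERM to generalized Bayes. *Journal of Machine Learning Research*, 21(56):1–80.

Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12(4):1069–1103.

Hadj-Amar, B. and Jewson, J. (2026). Bayesian variable selection with the quasi-posterior. arXiv:2601.12767.

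Jeong, S. and Ghosal, S. (2021). Posterior contraction in sparse generalized linear models. *Biometrika*, 108(2):367–379.

Lee, J., Chae, M., and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49(3):885–899.

Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Montanari, A. and Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

Rossell, D. and Rubio, F. J. (2023). Additive Bayesian variable selection under censoring and misspecification. *Statistical Science*, 38(1):13–29.

Venkataramanan, R., Sarkar, T., and Tatikonda, S. (2014). Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 60(6):3265–3278.

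Zeger, S. L., Liang, K.-Y., and Albert, P. S. (1988). Models for longitudinal data: A generalized estimating equation approach. *Biometrics*, 44(4):1049–1060.
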